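# Random Access in DNA Storage: When Redundancy Helps and When It Hurts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random access problem for DNA storage, $k$ information strands are linearly encoded over $\mathbb F_q$ into $n=k+r$ strands, which are sampled uniformly and without noise until a requested strand can be decoded. Uncoded storage needs $k$ samples in expectation. We ask for which parameters the best code serves its slowest information strand faster than this, and for which it is forced to be slower. For $r=2$, we determine the optimum exactly, for all $q$ and $k$ and over all generator matrices. It is never below $k$, and it exceeds $k$ precisely when every prime factor of $n$ is larger than $q+1$. For $r\ge3$, we prove that outside a finite set of pairs $(q,r)$, the optimum is at most $k-\gamma kr^2/n^2$ for every $k\ge2$, where $\gamma>0$ is an absolute constant. Hence, over all but finitely many fields, three is the least number of redundant strands that can benefit every information strand, for every $k\geq 2$. Over every field, a bounded number suffices, and a constant fraction of the samples can be saved at every fixed rate below one.

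## I. Introduction

A DNA storage system keeps its data as an unordered pool of short molecules [1], [2]. A sequencer draws molecules from this pool at random, so retrieval costs are measured by the number of reads that precede decoding. Bar-Lev *et al.* [3] formalized this cost for a user who wants one of $k$ information strands. Without coding, the expected number of reads is $k$. They showed that suitable linear codes bring it below $k$ for all information strands at once.

Most later work has sought the smallest expectation when the code length $n$ may be large [4]–[10]. Short codes are much less understood. All earlier constructions known to us that beat uncoded storage for every strand under uniform sampling have $n\ge2k$. Wang and Yaakobi [8] proved that the optimum equals $k$ when $n=k+1$, and left $n\ge k+2$ open.

Our starting point is one entry in the exhaustive search of [8]. For $q=2$, $k=3$ and $n=5$, the optimum is $37/12$. Thus every binary code with these parameters makes some strand slower than it would be with no code at all. In this work, we ask when this happens. We show that it is an arithmetic phenomenon: with two redundant strands it occurs over every finite field, for a set of dimensions of positive density. With three or more redundant strands and $k\geq 2$, coding strictly helps, apart from finitely many combinations of field size and redundancy.

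Section II presents the model and our tools. Section III solves the case $n=k+2$. Sections IV and V give constructions over large fields and over arbitrary fields, respectively. Section VI lists open questions, and the Appendix contains the most technical construction.

## II. Preliminaries

### A. Notations and Problem Formulation

We write $[n]=\{1,\dots,n\}$, and we denote linear span by $\langle\cdot\rangle$ and the standard basis vectors by $e_i$. Let $G=[g_1,\dots,g_n]\in\mathbb F_q^{k\times n}$ have rank $k$. Its columns are sampled uniformly with replacement, and $\tau_i(G)$ is the number of samples taken until their span contains $e_i$. As in [8], let
$$T_{\max}(G)=\max_{i\in[k]}\mathbb E[\tau_i(G)],\qquad T_{\max}(q,n,k)=\min_G T_{\max}(G).$$
The *redundancy* is $r=n-k$, with repeated columns counted in $n$. We call $G$ *systematic* if every $e_i$ is one of its columns.

**Example 1.** By [8, Table I], the values of $T_{\max}(2,n,3)$ for $n=4,5,6,7$ are $3$, $\frac{37}{12}$, $3$ and $\frac{43}{15}$. Redundancy can therefore be neutral, harmful or helpful.

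**Problem 1.** Decide for which $q,n,k$ the value $T_{\max}(q,n,k)$ is larger than, equal to, or smaller than $k$.

We work in continuous time, as is customary for coupon collection problems [11], [14]. A *rate function* $x$ assigns a nonnegative number to each vector of a finite vector space. Each vector $u$ is sampled according to an independent Poisson process of rate $x(u)$, and $X_s$ is the span of the samples taken by time $s$. For $v$ in the span of the support of $x$, its *recovery time* is
$$t_v(x)=\int_0^\infty\Pr[v\notin X_s]\,ds .$$
Raising rates cannot increase $t_v$, and $t_v(ax)=t_v(x)/a$. Markov's inequality and the independence of disjoint time intervals give
$$\Pr[v\notin X_{2jt_v}]\le2^{-j}\qquad(j=1,2,\dots).\tag{1}$$

A matrix defines a rate function by giving each column rate $1$. By Wald's identity, $\mathbb E[\tau_i(G)]=n\,t_{e_i}(G)$. For a matrix $H=[h_1,\dots,h_n]$ we abbreviate $t_{h_j}(H)$ to $t_j(H)$. Let $A_p$ contain each element of $[n]\setminus\{j\}$ independently with probability $p$. The substitution $p=1-e^{-s}$ gives
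$$t_j(H)=\int_0^1\Pr\big[h_j\notin\langle h_l:l\in A_p\rangle\big]\,dp.\tag{2}$$

We will also use Dirichlet's approximation theorem: for every real $\alpha$ and positive integer $J$, there are $i\in[J]$ and $\mu\in\mathbb Z$ with $|i\alpha-\mu|\le1/J$.

### B. Related Works

It is known that $T_{\max}(q,n,k)=k$ for $r=0$ [3] and for $r=1$ [8]. Codes of rate $1/2$ with $T_{\max}<k$ were introduced in [3] and analyzed in [5], [7]. Longer codes with better constants appear in [4]–[9]. Cao and Kiah [11] obtain savings from MDS codes of fixed redundancy by sampling the systematic columns more often. In the uniform model this requires repeating all of those columns.

We rely on two known identities. Both have counterparts in the theory of EXIT functions for the erasure channel [13].

**Lemma 1** (cf. [4, Theorem 1])**.** *The probability that some sample of $u$ enlarges the span is $x(u)t_u(x)$. Hence $\sum_ux(u)t_u(x)$ equals the dimension of the span of the support of $x$.*

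Indeed, a sample of $u$ enlarges the span at most once, and does so at rate $x(u)$ while $u\notin X_s$.

**Lemma 2** (see [12, Theorem 1 and Remark 1])**.** *If $H$ is a parity-check matrix of the code generated by $G$, then $t_j(G)+t_j(H)=1$ for all $j\in[n]$.*

This follows from (2), because $g_j\in\langle g_l:l\in A\rangle$ holds for $A\not\ni j$ if and only if $h_j\notin\langle h_l:l\notin A\cup\{j\}\rangle$.

By Lemma 2, we may design a parity-check matrix whose columns are recovered *slowly*. An *$(r,n,\Lambda)$-block* is a rank-$r$ matrix $H\in\mathbb F_q^{r\times n}$ with a linearly independent set of *exempt* columns, such that $t_j(H)\ge1/\Lambda$ for every other column.

**Lemma 3.** *If an $(r,n,\Lambda)$-block exists and $k=n-r\geq1$, then a systematic matrix attains $T_{\max}(G)\le n-n/\Lambda$. If $r\Lambda\le n-g$ for some $g>0$, this is at most $k-rg/n$.*

*Proof of Lemma 3.* Extend the exempt columns to a basis of columns of $H$. The remaining positions form an information set of the kernel of $H$. Take $G$ systematic on these positions and apply Lemma 2. Finally, $n/\Lambda\ge nr/(n-g)\ge r+rg/n$. ∎

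We contribute the following results.

- We give a formula for $T_{\max}(q,k+2,k)$ for all $q$ and $k$ (Theorem 1).
- For each $r\ge3$, we show that $T_{\max}(q,k+r,k)<k$ for all $k\ge2$ once $q$ exceeds a threshold that does not depend on $k$ (Theorem 2).
- Once $r$ exceeds an absolute constant, we show that $\Omega(kr^2/n^2)$ samples can be saved over every field and for every $k\ge2$ (Theorem 3).

Together, these solve Problem 1 for all but finitely many pairs $(q,r)$.

## III. The Exact Optimum for Two Redundant Strands

For $1\le a<n$, let $\rho$ be the remainder of $n$ modulo $a$, and define
$$\Delta(n,a)=\frac{\rho(a-\rho)}{(n-a)(n-\rho)}.$$

**Theorem 1.** *For every $q$, every $k\ge1$ and $n=k+2$,*
$$T_{\max}(q,n,k)=k+\min\Big\{\Delta(n,a):a\in\mathbb Z,\ \frac n{q+1}\le a\le n-1\Big\}.$$

Lemma 2 says nothing about vectors that are not columns. The lower bound therefore needs two further lemmas to cover non-systematic matrices. In both, $H$ is a parity-check matrix for $G$. If $e_i=\sum_lc_lg_l$ and $E$ is the set of unsampled positions, then $e_i$ is unrecovered exactly when some codeword $y$ supported in $E$ has $c\cdot y\ne0$.

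**Lemma 4.** *If $h_j$ is nonzero and proportional to another nonzero column of $H$, then $T_{\max}(G)\ge n\,t_j(G)$.*

*Proof of Lemma 4.* Let $C$ index the nonzero multiples of $h_j$ among the columns, and put $a=|C|\ge2$. After rescaling coordinates, all these columns equal $h_j$. For $j'\in C\setminus\{j\}$, the word with $1$ at $j$, $-1$ at $j'$ and zeros elsewhere is a codeword. Choose $i$ such that its $i$-th information symbol is nonzero, and write $e_i=\sum_lc_lg_l$. Then $c_j\ne c_{j'}$.

Fix a time at which each position has been sampled with probability $p$, and condition on $E'=E\setminus C$.

- Suppose that $h_j\in\langle h_l:l\in E'\rangle$. Choose $z$ supported in $E'$ with $Hz=-h_j$. Adding $1$ to $z$ at a position $l\in C$ gives a codeword whose product with $c$ is $c\cdot z+c_l$. This is nonzero for some $l\in C$. Hence $e_i$ is unrecovered with probability at least $1-p$, while $g_j$ is unrecovered with probability at most $1-p$.
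- Otherwise, $g_j$ is unrecovered only if $E$ contains $j$ and another element of $C$. This has probability $(1-p)(1-p^{a-1})$. Let $b\in[a-1]$ be the size of $C'=\{l\in C:c_l=c_j\}$. The vector $e_i$ is unrecovered whenever $E$ meets both $C'$ and $C\setminus C'$. This has probability $(1-p^b)(1-p^{a-b})\ge(1-p)(1-p^{a-1})$.

Averaging over $E'$ and integrating over time gives $t_{e_i}(G)\ge t_j(G)$. ∎

**Lemma 5.** *If $r=2$ and the columns of $H$ are pairwise independent, then $T_{\max}(G)\ge k$.*

*Proof of Lemma 5.* Write $e_1=\sum_lc_lg_l$. The vectors $(h_l,c_l)$ define $n$ distinct points of the projective plane. They are not all collinear, since $c$ is outside the row space of $H$. If the points indexed by $E$ are not collinear, then their span contains $(0,0,1)$, so $e_1$ is unrecovered.

For $3\le m\le n$, there are at least $\binom{n-1}{m-1}$ non-collinear $m$-sets. To see this, fix one of the points, $P$, and let $Z$ be a set of $m-1$ others. Map $Z$ to $Z\cup\{P\}$ if that set is not collinear. Otherwise, map it to $Z\cup\{Q\}$, where $Q$ is one of the $n$ points off the line through $Z$. In the second case, $Z$ is the only $(m-1)$-subset of its image that is collinear with $P$. The map is therefore injective.

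A given $m$-set equals $E$ for an expected total time of
$$\int_0^\infty e^{-ms}(1-e^{-s})^{n-m}\,ds=\frac1{n\binom{n-1}{m-1}}.$$
Summing over $3\le m\le n$ gives $n\,t_{e_1}(G)\ge n-2=k$. ∎

*Proof of Theorem 1.* Let $H$ have rank two and no zero column. Its columns fall into classes of proportional vectors, of sizes $a_1\ge\dots\ge a_\ell$, where $2\le\ell\le q+1$. We condition on the first sample, as in the analysis of dimension two in [6]. For a column $j$ in class $i$, this gives
$$n\,t_j(H)=1+\sum_{l\ne i}\frac{a_l}{n-a_l},$$
which is smallest for $i=1$.

The function $y/(n-y)$ is convex and vanishes at $0$. For a fixed largest part $a_1=a$, the sum with $i=1$ is therefore maximized by the partition $(a,\dots,a,\rho)$. For this partition,
$$n\,t_j(H)=1+\frac{n-\rho-a}{n-a}+\frac\rho{n-\rho}=2-\Delta(n,a).\tag{3}$$
The partition has $\lceil n/a\rceil$ nonzero parts, so it is realizable whenever $n/(q+1)\le a\le n-1$. Lemma 3 gives the upper bound.

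Conversely, let $G$ be arbitrary. If $H$ has a zero column, the code has a word of weight one. Some $e_i$ then cannot be recovered without that position, so $T_{\max}(G)\ge n$. This exceeds the claimed value, because (3) shows that $\Delta\le1$.

Otherwise, $n/(q+1)\le a_1\le n-1$. If $a_1\ge2$, then Lemmas 2 and 4 together with (3) give $T_{\max}(G)\ge k+\Delta(n,a_1)$. If $a_1=1$, then $\Delta(n,a_1)=0$, and Lemma 5 gives the same inequality. ∎

Since $\Delta(n,a)=0$ exactly when $a$ divides $n$, we obtain the following.

**Corollary 1.** *We have $T_{\max}(q,k+2,k)\ge k$, with equality if and only if $k+2$ has a prime factor at most $q+1$. For fixed $q$, strict inequality holds on a set of dimensions of density $\prod_{p\le q+1}(1-1/p)$, where $p$ ranges over primes.*

**Example 2.** For $k=100$ and $n=102$, the lower bound of [8] is $95.28$, and the true value of $T_{\max}$ is $100$ over every field. For $k=99$ and $n=101$, every linear code over a field with fewer than $100$ elements is worse than uncoded storage. The loss is always small: for odd $n\ge5$, the choice $a=(n-1)/2$ bounds it by $(n-3)/(n^2-1)$. Table I lists some values.

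**Table I.** The values of $T_{\max}(q,k+2,k)-k$.

| | $q=2$ | $q=3$ | $q=4$ | $q=5$ | $q=7$ |
|---|---|---|---|---|---|
| $k=3$ | $1/12$ | $1/12$ | $0$ | $0$ | $0$ |
| $k=5$ | $1/12$ | $1/30$ | $1/30$ | $1/30$ | $0$ |
| $k=9$ | $3/56$ | $1/36$ | $1/36$ | $1/90$ | $1/90$ |

## IV. Constructions over Large Fields

**Theorem 2.** *For every $r\ge3$ there are $q_0(r)$ and $\gamma_r>0$ such that, for all $q\ge q_0(r)$, all $k\ge2$ and $n=k+r$,*
$$T_{\max}(q,n,k)\le k-\gamma_r/n.$$

The main difficulty is that $q_0$ may not depend on $k$. A long parity-check matrix must repeat its columns, and Theorem 1 shows that unequal multiplicities can cost an amount of order $1/n$. This is the same order as the gain we seek.

We use generic vectors in the following sense. Let $U_1,\dots,U_\ell$ be subspaces of $\mathbb F_q^r$. By Rado's theorem [15], one can choose independent vectors $u_j\in U_j$ for $j\in A$ if and only if
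$$\dim\sum_{j\in B}U_j\ge|B|\quad\text{for all }B\subseteq A.\tag{4}$$
If $q>r2^\ell$, then one choice of $u_1,\dots,u_\ell$ works for all such $A$. Indeed, we can multiply one nonzero minor polynomial for each $A$ and choose a point where the product does not vanish. We call such a choice *generic*.

We first let the field depend on $k$.

**Lemma 6.** *For $k\ge2$ and $r\ge3$, there is $\varepsilon>0$ such that $T_{\max}(q,k+r,k)\le k-\varepsilon$ for all sufficiently large $q$.*

*Proof of Lemma 6.* Suppose first that $(k,r)\ne(3,3)$. Take $r-2$ independent exempt columns and $\ell=\lfloor k/2\rfloor+1$ distinct hyperplanes containing them. Add two generic vectors from each hyperplane. If $k$ is odd, add one generic vector from $\mathbb F_q^r$.

For $(k,r)=(3,3)$, take a basis as the exempt columns. Add one generic vector from each of the $\ell=3$ hyperplanes spanned by two of them.

In both cases there are $n$ columns, and $\ell r>n$. By (4), any $r-1$ columns are independent. Each of the $\ell$ hyperplanes contains exactly $r$ columns, and these are the only dependent $r$-sets. Suppose that column $j$ lies in $\ell_j$ of them.

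The columns that enlarge the span are the first $r$ distinct ones sampled, unless these are dependent. In that case, the last of them is replaced by the next new column. Lemma 1 gives
$$t_j(H)=\frac rn+\frac1{\binom nr}\Big(\frac{\ell-\ell_j}k-\frac{\ell_j}r\Big)=\frac rn+\frac{\ell r-\ell_jn}{rk\binom nr},$$
in agreement with the computation for sparse paving matroids in [12]. Every non-exempt column has $\ell_j\le1$, so Lemma 3 applies. ∎

For large $k$ we use *patterns*. A pattern consists of subspaces $W_1,\dots,W_m$ that span $\mathbb F_q^r$ and independent vectors $v_1,\dots,v_f$, of one of the following two kinds.

- **Sunflowers.** Here $m\ge2$ and $\mathbb F_q^r=V\oplus\langle y_1\rangle\oplus\dots\oplus\langle y_m\rangle$ with $\dim V=r-m$. We take $W_i=V+\langle y_i\rangle$ and $v_1,\dots,v_f\in V$, where $1\le f\le r-m$. This is the usual parity-check structure of codes with local and global parities [16].
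- **Plane patterns.** Here $r=3$, and the $W_i$ are distinct lines of the projective plane. For $(m,f)=(2,1)$ or $(3,1)$, all lines pass through $v_1$. For $(m,f)=(3,3)$, they are the sides of the triangle $v_1v_2v_3$, as in the balanced quasi-arcs of [5]. For $(m,f)=(6,2)$, three pass through $v_1$, three pass through $v_2$, and none contains both.

In every pattern, any $W_i$ can be sent to any other by a permutation of the subspaces and of the vectors $v_l$ that preserves the dimensions of all sums.

Consider the *ideal process*, in which each $W_i$ supplies new generic vectors at rate $1$, with independence decided by (4). Let $\bar t$ be the largest expected recovery time of a vector $v_l$ in this process. The *gain* of the pattern is $g=f(1-m\bar t/r)$. It does not depend on $q$.

**Claim 1.** *Every pattern has positive gain. For a sunflower, $g\ge\frac{fm}r(1-\frac1m)^r$.*

*Proof of Claim 1.* The quantity $m\bar t$ is an expected number of samples. In a sunflower, let $b_i$ count the samples from $W_i$, and stop when $\sum_i\max(b_i-1,0)=r-m$. By (4), the samples then form a basis of the sum of the sampled subspaces, which contains $V$. Their number is $r-Z$, where $Z$ counts the unsampled subspaces. At most $r$ samples were taken, so $\mathbb E[Z]\ge m(1-1/m)^r$. This proves the bound.

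In a plane pattern, each $v_l$ lies on $b\ge2$ of the lines. If the first two samples come from the same line through $v_l$, then two samples suffice. If they come from the same line missing $v_l$, then $2+m/(m-1)$ are needed on average. Otherwise three are needed. Hence
$$m\bar t=3-\frac b{m^2}+\frac{m-b}{m^2(m-1)}=3-\frac{b-1}{m(m-1)}<3.\qquad∎$$

The next lemma realizes almost all of this gain with a bounded number of distinct columns.

**Lemma 7.** *Fix a pattern and $\varepsilon>0$. There are $q_1$ and $a_1$ such that, for all $q\ge q_1$ and all integers $a\ge a_1$, there is an $(r,n,\Lambda)$-block with $n=ma+f$ and $r\Lambda\le n-g+\varepsilon$.*

*Proof of Lemma 7.* Let $J$ be large and $D=J\cdot J!$. Below, $o(1)$ refers to $J\to\infty$, uniformly over all $a$ and $q$ that are large enough in terms of $J$.

Dirichlet's theorem, applied to $a/D$, gives integers $N=D/i\in[J!,D]$ and $\mu$ with $|a-N\mu|\le N/J$. For large $a$ we have $\mu>D$. Write $a=N'\mu+\rho$ with $0\le\rho<\mu$. Then $N'\in\{N-1,N\}$ and $\min(\rho,\mu-\rho)\le N/J$, so
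$$\rho(\mu-\rho)\le2a/J.\tag{5}$$

Choose $N'+1$ vectors from each $W_i$, generically together with the $v_l$. The required field size depends only on $J$ and the pattern. From each $W_i$, include $N'$ of the vectors $\mu$ times each, and the last vector $\rho$ times. Add $v_1,\dots,v_f$ as exempt columns. By symmetry, all vectors of multiplicity $\mu$ have the same recovery time $t$, and the last vectors have the same recovery time $t'$.

Let $u$ and $u'$ be chosen from $W_i$, with multiplicities $\mu$ and $\rho$. Let $Y_s$ be the span of the samples other than $u$ and $u'$. Exchanging $u$ and $u'$ preserves all ranks, so conditioning on the other samples gives
$$t'-t=\int_0^\infty\big(e^{-\rho s}-e^{-\mu s}\big)\Pr\big[u'\notin Y_s+\langle u\rangle\big]\,ds\ge0 .$$
We have $W_i\subseteq Y_s$ once $r$ distinct other vectors chosen from $W_i$ have been sampled. Until then, new ones arrive at rate at least $(N'-r)\mu\ge a/2$. The waiting time is thus dominated by a sum of $r$ independent exponential variables of rate $a/2$. Since $e^{-\rho s}-e^{-\mu s}\le(\mu-\rho)s$, we get $t'-t\le2r(r+1)(\mu-\rho)/a^2$. By (5), it follows that $\rho(t'-t)=o(1)/a$.

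Next, ignore the samples of exempt columns and divide all rates by $a$. Each $W_i$ is now sampled at rate $1$, and each chosen vector at rate at most $1/N'$. On a bounded time interval, no vector repeats with probability $1-o(1)$, and the process then agrees with the ideal one. The waiting time bound above controls the tails uniformly. Hence $t_{v_l}\le(\bar t+o(1))/a$ for the original matrix.

Lemma 1 now yields
$$r=mat+m\rho(t'-t)+\sum_lt_{v_l}\le mat+\frac{f\bar t+o(1)}a .$$
Therefore $r/t\le ma+mf\bar t/r+o(1)=n-g+o(1)$. We take $\Lambda=1/t$ and fix $J$ large enough. ∎

*Proof of Theorem 2.* For $r\ge4$, the sunflowers with $m=2$ and $f\in\{1,2\}$ cover both parities of $n$. For $r=3$, the plane patterns give the lengths $2a+1$, $3a+1$, $3a+3$ and $6a+2$, which cover all residues modulo $6$. Claim 1 and Lemmas 3 and 7 therefore prove the theorem when $n$ and $q$ exceed thresholds that depend only on $r$. Lemma 6 covers the finitely many remaining values of $k$. ∎

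## V. Constructions over Arbitrary Fields

**Theorem 3.** *There are absolute constants $r_0$ and $\gamma>0$ such that, for every $q$, every $k\ge2$, every $r\ge r_0$ and $n=k+r$,*
$$T_{\max}(q,n,k)\le k-\gamma\,\frac{kr^2}{n^2}.$$

At high rates, we assemble the code from blocks of bounded rank.

**Lemma 8.** *There are absolute constants $L_0\ge3$ and $R\in\mathbb N$ with the following property. For every $q$ and every real $L\ge L_0$, there is a $(b,n',L-1/b)$-block over $\mathbb F_q$ with $b\le R$ and $n'\ge bL+1$.*

*Proof of Lemma 8.* Take $m=600$, $b=3m$ and $n'=\lceil bL\rceil+1$. Write $n'=ma+f$ with $m\le f<2m$. By Claim 1, the sunflower in $\mathbb F_q^b$ with these parameters has gain at least $f/192>3$. When $q$ and $L$ exceed absolute constants, Lemma 7 gives a block with $b\Lambda\le n'-3\le bL-1$.

Only finitely many fields remain. It therefore suffices to prove the lemma for each fixed $q$, with constants depending on $q$. This is done in the Appendix. ∎

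*Proof of Theorem 3.* We treat three ranges of the rate.

*High rates: $L:=n/r\ge L_0$.* Form the direct sum of $\lfloor r/b\rfloor$ copies of the block from Lemma 8. Complete the rank to $r$ with fewer than $b$ further summands, each an all-one row of length $\lfloor L-1/R\rfloor\ge L-2$. Recovery times in a direct sum are those of the summands, so every non-exempt column has recovery time at least $1/(L-1/R)$.

The total length is at least $rL+\lfloor r/b\rfloor-2b$, which is at least $n$ when $r\ge2R^2$. Delete surplus columns outside a basis that contains the exempt ones. This cannot decrease recovery times, and leaves an $(r,n,L-1/R)$-block. Lemma 3 gives $T_{\max}(q,n,k)\le k-r^2/(Rn)$.

*Low rates: $n\ge840k$.* Let $G_d=[I_d,I_d,\mathbf 1]$, where $\mathbf 1$ is the all-one column. The cases $d=2,3$ appear in [8, Example 1 and Table I]. Over any field,
$$t_{e_i}(G_d)=\int_0^1y\big(1-(1-y)(1-y^2)^{d-1}\big)\,dy,$$
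which equals $23/60$ for $d=2$ and $43/105$ for $d=3$.

Let $\mu=\lfloor n/(35k)\rfloor\ge24$, and write $k$ as a sum of twos and threes. Take the corresponding direct sum, repeating each column of $G_2$ exactly $14\mu$ times and each column of $G_3$ exactly $15\mu$ times. This uses $35\mu k$ columns, and we choose the others arbitrarily. Then
$$T_{\max}(G)\le35(\mu+1)k\cdot\frac{23}{840\mu}\le\frac{575}{576}\,k .$$

*Intermediate rates: $r>n/L_0$ and $k>n/840$.* Put
$$a=\lceil2L_0\rceil+1,\qquad m=\Big\lceil\frac k{a-1}\Big\rceil,\qquad d=r-m,\qquad f=n-ma .$$
Then $m\le r/2+1$ and $d-a<f\le d$, so $f\ge n/(3L_0)$ when $r_0$ is large.

Write $\mathbb F_q^r=V\oplus\langle y_1,\dots,y_m\rangle$ with $\dim V=d$. Take $f$ independent vectors of $V$ as exempt columns. For each $i$, add a *group* of $a$ columns drawn independently and uniformly from $y_i+V$. The differences within groups supply at least $k$ independent uniform vectors of $V$. The matrix thus has rank $r$ except with probability at most $2^{a-k}$.

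The function $\psi(p)=np+m(1-p)^a$ satisfies $\psi'\ge f$ on $[0,1]$. Let $p^*\in[0,r/n]$ solve $\psi(p^*)=r$. Then
$$p^*+\frac{(1-p^*)^a}a-\frac rn=\frac{f(1-p^*)^a}{an}\ge\kappa:=\frac{840^{-a}}{3aL_0}.\tag{6}$$

Let $\varepsilon=\kappa/4$, and suppose that $p=p^*-\varepsilon$ is positive. Fix a non-exempt column $j$. The span of the columns indexed by $A_p$ meets $V$ in dimension at most $|A_p|$ minus the number of groups met by $A_p$. This difference has expectation at most $\psi(p)-m\le d-\varepsilon f$, and each index changes it by at most one. By the bounded differences inequality [17], it is at most $d-\varepsilon f/2$ except with probability $e^{-\Omega(n)}$.

The column $h_j$ is uniform on a coset of $V$ and independent of the others. It therefore lies in this span with probability $e^{-\Omega(n)}$, uniformly in $q$. By Markov's inequality and a union bound, for large $r_0$ we can fix a full-rank matrix with
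$$\Pr\big[h_j\in\langle h_l:l\in A_p\rangle\big]\le\varepsilon\quad\text{for every non-exempt }j.$$

By monotonicity, the interval $[0,p^*]$ contributes at least $p^*-2\varepsilon$ to (2). When $p^*\le\varepsilon$, this holds for any matrix. Moreover, $h_j$ is outside the span whenever the rest of its group is absent, so $[p^*,1]$ contributes at least $(1-p^*)^a/a$. By (6), $t_j\ge r/n+\kappa/2$. Lemma 3 gives $T_{\max}(q,n,k)\le k-\kappa n/2$.

In all three ranges, the saving is at least an absolute constant times $kr^2/n^2$. ∎

Applying Theorem 2 to the finitely many redundancies $3\le r<r_0$ gives our answer to Problem 1.

**Corollary 2.** *There are a finite set $\mathcal E$ of pairs $(q,r)$ and a constant $\gamma>0$ such that the following holds for all $k\ge2$ and $n=k+r$.*

1. *If $r\le1$, or if $r=2$ and $n$ has a prime factor at most $q+1$, then $T_{\max}(q,n,k)=k$.*
2. *If $r=2$ and $n$ has no such factor, then $T_{\max}(q,n,k)>k$.*
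3. *If $r\ge3$ and $(q,r)\notin\mathcal E$, then $T_{\max}(q,n,k)\le k-\gamma kr^2/n^2$.*

The cases $r\le1$ are those of [3], [8]. Some exceptions are unavoidable, since Example 1 forces $(2,3)\in\mathcal E$.

**Remark 1.** Our constructions are systematic, and their saving has the best possible order among systematic matrices. Every column has recovery time at most $1$, so Lemma 1 gives $\sum_it_{e_i}(G)\ge k-r$ for systematic $G$. Hence $k-T_{\max}(G)\le\min\{k,r^2/k\}\le4kr^2/n^2$.

## VI. Conclusion

We compared optimal linear codes with uncoded storage in terms of their slowest information strand. Two redundant strands never help, and whether they hurt is decided by the smallest prime factor of the length. Three or more help for every $k\ge2$, except for finitely many pairs $(q,r)$. The following questions remain open.

- Our proof gives a very large bound on $\mathcal E$. What is the smallest possible exceptional set?
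- Does $T_{\max}(q,k+r,k)>k$ ever occur with $r\ge3$?
- For fixed $q$ and $r\ge3$, what are the limit points of $k\,(k-T_{\max}(q,k+r,k))$ as $k\to\infty$?

## Appendix: Proof of Lemma 8 for a Fixed Field

Fix $q$. Since generic vectors are unavailable, we start from a symmetric rate function and control the effect of rounding it to integers. We need three claims. The first differentiates a rational expression for the recovery time, of the kind used in [8].

**Claim 2.** *Let $x_0$ be a rate function whose support spans the ambient space. For its sampling process, put*
$$M(u,v)=\int_0^\infty s\Pr\big[u\notin X_s,\ u\in X_s+\langle v\rangle\big]\,ds .$$
*Then $M$ is symmetric and $\sum_vM(u,v)x_0(v)=t_u(x_0)$. Moreover, as $a\to\infty$, uniformly over bounded $\delta$ with $ax_0+\delta\ge0$,*
$$t_u(ax_0+\delta)=\frac{t_u(x_0)}a-\frac{(M\delta)(u)}{a^2}+O(a^{-3}),\qquad (M\delta)(u):=\sum_vM(u,v)\delta(v).$$

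*Proof of Claim 2.* Expand $\Pr[u\notin X_s]$ according to the set of sampled vectors, and integrate. This expresses $t_u(x)$ as a fixed linear combination of terms $1/\sum_{v\in B}x(v)$, where the complement of $B$ does not span $u$. Each denominator is positive at $x_0$, so $t_u$ is smooth near $x_0$.

Conditioning on the samples other than $v$ shows that $\partial t_u/\partial x(v)=-M(u,v)$ at $x_0$. Symmetry is the exchange property of linear span. Since $t_u$ is homogeneous of degree $-1$, the remaining assertions follow from Euler's identity and Taylor's theorem. ∎

Let $d+N-1=2m$ and $V=\mathbb F_q^d$. Adjoin independent vectors $y_1,\dots,y_m,z_1,\dots,z_N$ to $V$, and define
$$S=\{y_i+z_j+v:\ i\in[m],\ j\in[N],\ v\in V\}.$$
We work in $\langle S\rangle$, which has dimension $3m$. The vectors with a given $i$ form a *group*, those with a given $j$ form a *layer*, and those with a given pair $(i,j)$ form a *cell*. Let $x_0$ equal $1/(Nq^d)$ on $S$ and $0$ elsewhere, so that each group has total rate $1$.

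The set $S$ is preserved by permuting the $y_i$, permuting the $z_j$, applying $GL(V)$, and adding vectors of $V$ to the $y_i$ and $z_j$. These linear symmetries have three consequences.

- They are transitive on $S$, so Lemma 1 gives $t_u(x_0)=3$ for $u\in S$.
- All nonzero $v\in V$ have the same recovery time $t_V$. The symmetries fixing $v$ are still transitive on $S$, so Claim 2 gives $M(u,v)=t_V/m$ for $u\in S$.
- They are transitive on each of five types of ordered pairs from $S$: equal vectors, distinct vectors in one cell, the same group only, the same layer only, and neither. Denote the corresponding values of $M$ by $K_0,\dots,K_4$.

Let $\sigma\in(0,3)$ solve $\sigma+e^{-\sigma}=3$.

**Claim 3.** *Fix $N$ and let $m\to\infty$. Let $u,u'\in S$ be distinct, and let $v\in V$ be nonzero.*

1. *For fixed $0<s<\sigma$, both $\Pr[u\in X_s+\langle u'\rangle]$ and $\Pr[v\in X_s]$ tend to $0$.*
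2. *For fixed $s>\sigma$, the space $X_s$ contains $V$ and all $z_j-z_{j'}$ with probability tending to $1$.*
3. *We have $t_V\to\sigma$. If $N\ge2$, then also $K_0-K_1\to\sigma^2/2$, while $K_1-K_2$, $K_3$ and $K_4$ tend to $0$.*

*Proof of Claim 3.* With probability tending to $1$, by time $s$ there are $ms+o(m)$ samples, they meet $m(1-e^{-s})+o(m)$ groups, and some group has been sampled in every cell. Modulo $V$, their rank is then the number of sampled groups plus $N-1$. The linear relations among them modulo $V$ form a space of dimension
$$\nu=m(s-1+e^{-s})+o(m).$$
Given the cells of the samples, their $V$-components are independent and uniform. Hence $X_s\cap V$ is the span of $\nu$ independently drawn uniform vectors of $V$.

If $s>\sigma$, then $\nu-d\to\infty$, which proves part 2. If $s<\sigma$, then $X_s+\langle u'\rangle$ meets each coset of $V$ in at most $q^{\nu+1}=o(q^d)$ vectors. By symmetry, at least $q^d-1$ vectors of the cell of $u$ are as likely as $u$ to lie in this space. The same argument applies to $v$ and $X_s$, proving part 1.

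On the event in part 2, the event defining $M$ on $S\times S$ occurs exactly when both vectors lie in the same unsampled group. Since $t_u=3$ and $t_V\le6$, the bound (1) allows dominated convergence. Thus $t_V\to\sigma$ and $K_3,K_4\to0$. Both $K_1$ and $K_2$ tend to $\int_\sigma^\infty se^{-s}ds$, and the limit of $K_0$ exceeds this by $\sigma^2/2$. ∎

The last claim selects $N$ and $d$ so that rounding is cheap.

**Claim 4.** *For $0<\theta<1$ there is an integer $D=D(q,\theta)$ with the following property. For every integer $a$ and all positive odd integers $d_0\le d_1$, at least one of the following holds.*

- **(A)** *There are an odd $d\in[d_0,d_1]$ and an even divisor $N$ of $D$ such that $\bar\mu=a/(Nq^d)$ satisfies $\lceil\bar\mu\rceil-\bar\mu\le\theta$.*
- **(B)** *We have $a\equiv c\pmod{q^{d_1}}$ for some integer $0<c<Dq^{d_0}$.*

*Proof of Claim 4.* Put $J=\lceil1/\theta\rceil$, $B=q^2J!$ and $D=2\,J!\,B!$. For each odd $d\in[d_0,d_1]$, Dirichlet's theorem gives $i\in[J]$ such that, with $Q=Dq^d/i$, we have $a\equiv c_d\pmod Q$ and $|c_d|\le\theta Q$.

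If $c_d\le0$, then (A) holds with $N=D/i$. If $c_d\ge Q/B$, let $j=\lfloor Q/c_d\rfloor\in[B]$. Then $jc_d/Q\in(1-\theta,1]$, so (A) holds with $N=D/(ij)$.

Otherwise, $0<c_d<Dq^d/B$ for every such $d$. Both $c_d$ and $c_{d+2}$ then lie in $(0,Dq^d/J!)$ and are congruent to $a$ modulo $Dq^d/J!$. They are therefore equal. Hence $c_{d_1}=c_{d_0}$, which gives (B). ∎

*Proof of Lemma 8 for fixed $q$.* Let $\eta=1-\sigma/3>0$ and $\theta=\eta/6$, and take $D$ from Claim 4. The integers $d_0$ and $d_1$ are chosen at the end, independently of $L$. Apply Claim 4 to $a=\lfloor3L-1/2\rfloor$. In each of its two cases we select $N$ and $d$, and hence $m$, and put
$$f=\lceil m(3L-a)\rceil+1 .$$
Then $3mL+1\le ma+f<3mL+2$. Also, $m/2\le f\le3m/2+2\le d$ when $m$ is large compared with $N$.

We construct a matrix with rate function $ax_0+\delta$, where $\delta$ is bounded independently of $a$, such that every $u$ in the support of $x_0$ satisfies
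$$(M\delta)(u)\le\frac{ft_V}m+\frac92\theta+o(1)\qquad(m\to\infty).\tag{7}$$

*Case (A).* Use the given $N$ and $d$. List $ma$ column positions group by group, with $a$ in each group, and assign them to the layers cyclically. Within each cell, distribute the positions as evenly as possible among its vectors. Add $f$ independent vectors of $V$ as exempt columns. These contribute $ft_V/m$ to $M\delta$.

Every $u\in S$ has multiplicity $\lfloor\bar\mu\rfloor$ or $\lceil\bar\mu\rceil$, so $\delta(u)\le\theta$. The sum of $\delta$ over each group is zero. Its sums $\delta_{\rm cell}$ and $\delta_{\rm layer}$ over the cell and the layer of $u$ are less than $1$ in absolute value. The vectors of $S$ thus contribute
$$(K_0-K_1)\delta(u)+(K_1-K_2-K_3+K_4)\delta_{\rm cell}+(K_3-K_4)\delta_{\rm layer}.$$
Claim 3 and $\sigma^2<9$ give (7).

*Case (B).* Take $N=1$ and $d=d_1-1$. Use the direct sum of two copies of $S$, with $x_0$ on each. Give every vector of both copies multiplicity $(a-c)/q^d$, and add $f$ independent exempt vectors from each copy of $V$.

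In each copy, fix a nonzero vector of $V$ and one representative $u_i$ of every group. For each of the $2m$ groups, add $c$ copies of the *linking vector* $w_i=u_i+v'$, where $v'$ is the fixed vector of the other copy. The matrix has rank $6m$ and length $2(ma+f)$.

Under $x_0$ the two copies are independent, and $w_i$ is recovered exactly when both of its summands are. Write $X_s$ for the process in one copy, and let $v\in V$ be nonzero. Then
$$t_{w_i}(x_0)=3+\int_0^\infty\Pr[u_i\in X_s]\Pr[v\notin X_s]\,ds .$$
This is strictly larger than $3$, and it equals $3+o(1)$ by Claim 3 and (1).

Let $F(u)=\sum_iM(u,w_i)$. If $u$ is in the copy containing $v'$, then $M(u,w_i)$ does not depend on $u$, by symmetry. If $u$ is in the copy containing $u_i$, then
$$M(u,w_i)=\int_0^\infty s\Pr[v\in X_s]\Pr\big[u\notin X_s,\ u\in X_s+\langle u_i\rangle\big]\,ds .$$
It follows that $F(u)$ depends only on whether $u$ is a representative. For $u\ne u_i$ in the group of $u_i$, the two values of $F$ differ by
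$$\int_0^\infty s\Pr[v\in X_s]\Pr\big[u\notin X_s+\langle u_i\rangle\big]\,ds\le\int_0^\infty s\Pr[v\in X_s]\Pr[v\notin X_s]\,ds=o(1).$$
Here we used that $u-u_i$ is a nonzero vector of $V$.

By Claim 2, the average of $F$ over both copies is $t_{w_i}(x_0)$. Thus $F(u)=3+o(1)$ throughout. Apart from the exempt columns, $\delta$ consists of $-cx_0$ and of weight $c$ on each linking vector. These contribute $-3c+cF(u)$, which is $o(1)$ for bounded $c$. Exempt columns in the other copy contribute nothing, so (7) follows.

*Completion of both cases.* By Claim 2 and (7), each $u$ in the support of $x_0$ satisfies
$$\frac{3m}{t_u(ax_0+\delta)}=ma+\frac m3(M\delta)(u)+O(1/a)\le ma+f-\eta f+\frac{\eta m}4+o(m)+O(1/a).$$
The $o(m)$ term does not depend on $a$. Since $f\ge m/2$, the right side is at most $ma+f-3\le3mL-1$ once $m$, and then $a$, are large enough. These columns therefore have recovery time at least $1/(L-\frac1{3m})$.

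The linking vectors have $t_{w_i}(x_0)>3$, so by Claim 2 their recovery time exceeds $3/a$ for large $a$. As $a/3\le L-1/6$, they satisfy the same bound. We obtain the required block, with $b=3m$ in Case (A) and $b=6m$ in Case (B).

It remains to fix the constants. First choose $d_0$ so that $m$ is large enough in Case (A), for all odd $d\ge d_0$ and all even divisors $N$ of $D$. Next choose $d_1\ge d_0$ so that $m$ is large enough in Case (B), for all $c<Dq^{d_0}$. Only finitely many pairs $(N,d)$ can now occur. This bounds $b$, and a single threshold $L_0$ makes $a$ large enough for all of them. ∎
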